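# A Conditioning Phase Law for Minimum Coalition Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a router selects $k$ of $n$ workers and team values have interactions of order at most $d\le s=\min\{k,n-k\}$. Then $\binom nd$ executed teams are necessary and sufficient to identify every policy contrast. We determine how stable such a minimum support can be. For each fixed $d$ and all $n,k$, the best worst-case $\ell_1$ norm of its certificates has order $\min\{s,\sqrt n\}^d$, with a phase transition at $s=\sqrt n$. The support that attains this bound also removes almost all variance amplification. With one execution per selected team, prediction variance is polylogarithmic on average for every team size, and in the worst case when $s$ is proportional to $n$. The guarantee for general feature maps is $\binom nd$. As a consequence, saturated two-level factorial designs with polylogarithmic prediction variance exist for every interaction order and every number of factors. We also show that a polynomially larger support improves the $\ell_1$ bound by at most logarithmic factors, and we determine the order of the tradeoff for all larger budgets.

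## 1 The problem: how stable can a minimum support be?

Let $\mathcal U$ be the family of size-$k$ teams from $n$ workers, written as indicator vectors $x\in\{0,1\}^n$. A value table is *$d$-additive* if it is a polynomial of degree at most $d$ in $x$. Write $\mathcal V$ for the space of these tables. Throughout, $s=\min\{k,n-k\}$ and $1\le d\le s$. For $d\ge s$, every team must be executed.

A support $O\subseteq\mathcal U$ identifies all policy contrasts exactly when no nonzero $f\in\mathcal V$ vanishes on it. The fixed-cardinality law of COVER (Anonymous, 2026) gives the minimum size of such a support:

$$\kappa=\dim\mathcal V=\binom nd .$$

A *certificate* for policies $\pi,\rho$ is a vector $\lambda\in\mathbb R^O$ with $\mathbb E_\pi f-\mathbb E_\rho f=\sum_{S\in O}\lambda_Sf(S)$ for all $f\in\mathcal V$. COVER measures stability by the smallest $\ell_1$ norm of a certificate. For a support meant to serve every comparison, define

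$$\chi(O)=\max_{\pi,\rho}\ \min_{\lambda}\|\lambda\|_1,\qquad \chi^\star(N)=\min\{\chi(O):O\text{ identifying},\ |O|\le N\}.$$

COVER's sampling radius after $M$ executions scales as $\chi/\sqrt M$. A model residual of size $\eta$ can shift the estimate by up to $(2+\chi)\eta$.

Natural minimum supports can be very unstable. When all team sizes are legal, the standard design executes the teams of size at most $d$. Its prediction for the full team gives the empty team weight $\pm\binom{n-1}{d}$, so noise variance is multiplied by a factor of order $n^{2d}$. COVER recommends a lower $\chi$ when choosing between supports of equal size, but does not determine what is attainable. We ask:

> *How much stability must be given up to execute as few teams as possible?*

We give three results. First, we determine $\chi^\star(\kappa)$ up to a factor depending only on $d$. Second, we show that the same support has polylogarithmic variance amplification. Third, we determine what additional teams can buy.

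## 2 Related work and novelty boundary

In approximation theory, $\chi(O)$ is a Lebesgue constant up to a factor of two. For any $\kappa$-dimensional function space, a maximum-determinant choice of $\kappa$ points has interpolation weights bounded by one. This bounds both the Lebesgue constant and the variance amplification by $\kappa$. With $2\kappa$ points, Krieg et al. (2024) obtain sampling projections of norm $O(\sqrt\kappa)$. Such oversampling cannot be removed in general, because some spaces have Banach–Mazur distance much larger than $\sqrt\kappa$ from $\ell_\infty^\kappa$ (Szarek, 1990; Tikhomirov, 2019). A bound of that order with exactly $\kappa$ teams must therefore use coalition structure.

Designs with as many runs as parameters are called saturated. For first-order models on the full cube, Hadamard matrices give optimal saturated designs, and Dong & Rudelson (2024) construct well-conditioned sign matrices of every order. The classical saturated designs for pair interactions (Rechtschaffner, 1967) lose efficiency as the number of factors grows. For higher degrees, Luh (2026) proves that random Boolean tensor powers remain independent up to the dimension threshold, which concerns identification. The uniform learning problem of van Doornmalen et al. (2026) does not restrict the support to minimum size. Defant et al. (2024) determine the asymptotic projection constants of low-degree spaces on the cube, giving a lower bound of order $n^{d/2}$ for interpolation there.

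The main new contribution is the construction at exactly $\kappa$ points, for every order $d$ and every team size. We know of no earlier construction with these guarantees for $d\ge2$. Its algebraic input is the semisimplicity theorem of Kovács (1992). Using that theorem to split a space into pieces indexed by subspaces follows generic representation theory (Kuhn, 2015). Our lower bounds and large-budget upper bound use standard tools: symmetrization (Minsky & Papert, 1969), tail bounds, and $\varepsilon$-nets.

## 3 The conditioning laws

The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change between occurrences.

### 3.1 Pair interactions: an explicit example

Label the workers by the nonzero vectors of $\mathbb F_2^r$, where $r\ge3$. Thus $n=2^r-1$. Take $k=2^{r-2}$ and $d=2$. For each pair of distinct nonzero vectors $a,b$, execute

$$S_{a,b}=\{i:a\cdot i=b\cdot i=1\}.$$

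This gives exactly $\binom n2$ teams. Put $u_a(x)=k^{-1}\sum_i x_i(-1)^{a\cdot i}$. On $S_{a,b}$ we have $u_a=u_b=-1$ and $u_{a+b}=1$, and all other coefficients at nonzero frequencies vanish. Hence

$$\lambda_{a,b}(x)=-\tfrac12\,u_{a+b}(x)\big(u_a(x)+u_b(x)\big)$$

equals one on $S_{a,b}$ and zero on every other executed team. These $\kappa$ quadratics are therefore the interpolation weights. Parseval's identity gives $\sum_{a\ne0}u_a(x)^2=3$ for every legal team, so

$$\sum_{\{a,b\}}\lambda_{a,b}(x)^2\le\tfrac12\Big(\sum_{a\ne0}u_a(x)^2\Big)^2=4.5 .$$

For example, 105 executions predict all 1,365 four-worker teams from 15 workers. Under independent noise of common variance, each prediction has at most 4.5 times the variance of a direct execution. The same constant holds for every $r$.

The teams in this example contain many workers but have few nonzero Fourier coefficients. The general construction keeps this property.

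### 3.2 Minimum supports

**Theorem 1 (Conditioning phase law).** For all $n,k$ and $1\le d\le s$,

$$\boxed{\,c_d\min\{s,\sqrt n\}^{d}\ \le\ \chi^\star(\kappa)\ \le\ C_d\min\{s,\sqrt n\}^{d}.\,}$$

Thus the optimal conditioning worsens with team size until $s$ reaches $\sqrt n$, and then stays at order $\sqrt\kappa$.

For a minimum support $O$, let $\lambda(x)\in\mathbb R^O$ be the unique vector with $f(x)=\sum_S\lambda_S(x)f(S)$ for all $f\in\mathcal V$. If each team in $O$ is executed once with independent unit-variance noise, the prediction at $x$ has variance $\|\lambda(x)\|_2^2$.

**Theorem 2 (Polylogarithmic variance).** One minimum support attains the upper bound in Theorem 1 and also satisfies

$$\frac1{|\mathcal U|}\sum_{x\in\mathcal U}\|\lambda(x)\|_2^2\le C_d\log^{4d}(2s),\qquad \max_{x\in\mathcal U}\|\lambda(x)\|_2^2\le C_d\Big(\frac ns\Big)^{2d}\log^{4d}(2s).$$

The certificate for $\pi,\rho$ is $\sum_x(\pi(x)-\rho(x))\lambda(x)$. When $s$ is proportional to $n$, every policy contrast therefore has polylogarithmic variance. For arbitrary $s$, relabel the workers uniformly at random before execution. By Minkowski's inequality, every fixed policy pair then has expected variance at most $4C_d\log^{4d}(2s)$.

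**Corollary 1 (Saturated factorial designs).** For every $n\ge2d$, there are $\sum_{j\le d}\binom nj$ points of $\{0,1\}^n$ that identify every polynomial of degree at most $d$ on the cube and whose interpolation weights satisfy

$$\|\lambda(x)\|_1\le C_d\,n^{d/2},\qquad \|\lambda(x)\|_2^2\le C_d\log^{4d}(2n)\qquad\text{for all }x\in\{0,1\}^n.$$

### 3.3 What additional teams can buy

Put $\mu=s^2/n$ and $H(\zeta)=\zeta\log(1+\zeta/\mu)$. Let $\zeta_N>0$ solve $H(\zeta_N)=\log N$.

**Theorem 3 (Support–conditioning frontier).** For every $N\ge\kappa$,

$$\chi^\star(N)\ge c_d\,(1+s/\zeta_N)^d .$$

For every $N\ge C_dn^{6d}$, the matching bound $\chi^\star(N)\le C_d(1+s/\zeta_N)^d$ holds.

Since $H(\zeta)\ge\frac12\min\{\zeta,\zeta^2/\mu\}$, we have $\zeta_N\le2\log N+\sqrt{2\mu\log N}$. A polynomial-size support therefore improves on the best minimum support by at most $O(\log^d n)$. For balanced teams and $C_dn^{6d}\le N\le|\mathcal U|$, the optimum has order $(n/\log N)^{d/2}$. Appendix A contains all proofs.

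## 4 Scope and conclusion

A support of minimum size can be nearly as well conditioned as any support of polynomial size. The order of its best conditioning is $\min\{s,\sqrt n\}^d$, and its variance amplification can be far smaller than that.

The results concern fixed interaction order and supports that identify all contrasts. A particular policy pair may admit a smaller support. The constants in the general construction are large and have not been optimized. Three questions remain: whether the logarithms in Theorem 2 can always be removed, as they are in Section 3.1; whether its worst-case factor $(n/s)^{2d}$ can be removed; and what the exact order of $\chi^\star(N)$ is for $\kappa<N<C_dn^{6d}$, where our bounds differ by at most $O(\log^d n)$.

## A Formal conditioning details

### A.1 Conventions and cited results

Complementing teams preserves degree, so assume $k=s\le n/2$. For an identifying support define

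$$\Lambda(O)=\sup\{\max_{\mathcal U}|f|:f\in\mathcal V,\ |f|\le1\text{ on }O\}.$$

By linear programming duality, $\chi(O)$ is the supremum of $\max f-\min f$ over the same functions. Hence

$$\max\{2,\Lambda(O)-1\}\le\chi(O)\le2\Lambda(O).\tag{1}$$

For a minimum support, $\Lambda(O)=\max_x\|\lambda(x)\|_1$.

We use four published results.

1. The real inclusion matrix of $i$-subsets against $j$-subsets of an $m$-set has full rank for $i\le j\le m$ (Gottlieb, 1966). In particular, polynomials of degree at most $d$ on the weight-$K$ layer have dimension $\binom md$ when $d\le K\le m-d$.
2. The real algebra of the multiplicative monoid of square matrices of any fixed size over $\mathbb F_2$ is semisimple (Kovács, 1992). Its ideal spanned by the singular matrices therefore has an identity element.
3. For any probability measure, a set system of VC dimension at most $D$ has a set of $O((D/\varepsilon)\log(2/\varepsilon))$ points meeting every member of measure at least $\varepsilon$ (Blumer et al., 1989).
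4. Hypergeometric variables satisfy the binomial Chernoff bounds (Hoeffding, 1963). In particular, one with mean $\mu$ deviates from it by at least $\zeta$ with probability at most $2e^{-H(\zeta)/2}$.

### A.2 Blocks, carries, and windows

Set $B=3d$. If $k\ge2B$, let $r\ge0$ be maximal with $B2^{r+1}\le k$. Subtracting $B(2^{r+1}-1)$ and expanding the remainder in binary gives

$$k=\sum_{c=0}^ra_c2^c,\qquad n-k=\sum_{c=0}^ra'_c2^c,$$

where all coefficients are at least $B$, and those with $c<r$ are at most $B+1$. If $k<2B$, put $r=0$, $a_0=k$, and $a'_0=n-k$. In both cases $k/2^r<4B$.

Partition the workers into *classes* $c=0,\dots,r$. Class $c$ consists of $a_c+a'_c$ *blocks*, each labeled by $\mathbb F_2^c$. The base team $x^\circ$ contains $a_c$ whole blocks of each class. In class $r$, retain $\min\{B,a'_r\}$ of the blocks outside $x^\circ$ and call the remaining outside blocks *spare*. All other blocks are *core*. Each class has at most $5B$ core blocks, and there are at most $4Bn/k$ spare blocks.

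For a block $p$ of class $c$ and $\alpha\in\mathbb F_2^c$, define

$$z_{p,\alpha}(x)=2^{-c}\sum_{i\in\mathbb F_2^c}\big(x_p(i)-x_p^\circ(i)\big)(-1)^{\alpha\cdot i}.$$

These are invertible affine coordinates for $x$. Introduce *carries* $\gamma_0,\dots,\gamma_{r-1}$, put $\gamma_{-1}=\gamma_r=0$, and define

$$Q=\{0,1\}^n\times\{0,\dots,d\}^r,\qquad h_c=\sum_{p\text{ in class }c}z_{p,0}-2\gamma_c+\gamma_{c-1}.$$

Then $\sum_c2^ch_c=|x|-k$. The equations $h_0=\dots=h_r=0$ are equivalent to $|x|=k$ together with

$$\gamma_j=\gamma_j(x):=2^{-j-1}\sum_{c\le j}2^c\sum_{p\text{ in class }c}z_{p,0}(x)\qquad(j<r).\tag{2}$$

For arbitrary $x\in\mathcal U$, Equation 2 defines real numbers with $|\gamma_j(x)|\le5B$.

A *window* $\sigma$ consists of:

- a set $J$ of active classes, with a subspace $E_c\subseteq\mathbb F_2^c$ for each $c\in J$;
- a set $P$ of spare blocks, empty unless $r\in J$;
- a set $Y$ of carry indices, such that $j\in Y$ implies $j,j+1\in J$.

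Order windows by componentwise inclusion. The variables of $\sigma$ are the $\gamma_j$ with $j\in Y$, and the $z_{p,\alpha}$ for which $p$ is core or in $P$, its class $c$ is active, and $\alpha\in E_c$. Every monomial in $z,\gamma$ has a smallest window containing its variables, which we call *its window*.

For $\Omega\subseteq Q$, let $\Omega(\sigma)$ be the points at which all variables outside $\sigma$ vanish. In $Q(\sigma)$, each participating block of class $c$ is an arbitrary Boolean function that is constant on cosets of $E_c^\perp$. We call these cosets *cells*. All other blocks agree with $x^\circ$.

### A.3 Choosing a basis one window at a time

Two signed measures are *$t$-equivalent* if they give the same integral to every polynomial of degree at most $t$.

Call $\Omega\subseteq Q$ *regular* if the following holds for all $t\le d$ and all windows $\sigma$. If a signed measure on $\Omega(\sigma)$ annihilates every monomial of degree at most $t$ whose window is exactly $\sigma$, then it is $t$-equivalent to a signed measure on $\bigcup_{\tau<\sigma}\Omega(\tau)$.

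**Lemma 1 (Local bases).** Let $\Omega$ be regular and $t\le d$. For each $\sigma$, evaluate the monomials of degree at most $t$ with window $\sigma$ on $\Omega(\sigma)$. Choose points $X_\sigma$ and monomials $M_\sigma$ indexing a largest nonsingular square submatrix, possibly empty.

Then the evaluation matrix indexed by $X_{\le\sigma}=\bigcup_{\tau\le\sigma}X_\tau$ and $M_{\le\sigma}=\bigcup_{\tau\le\sigma}M_\tau$ is nonsingular. The point masses at $X_{\le\sigma}$ form a basis for signed measures on $\Omega(\sigma)$ modulo $t$-equivalence.

*Proof.* A monomial with window $\tau$ vanishes on $\Omega(\tau')$ unless $\tau\le\tau'$. The matrix is therefore block triangular with nonsingular diagonal blocks. This proves independence, and also shows that the sets $X_\tau$ are disjoint.

Given a measure on $\Omega(\sigma)$, subtract a measure on $X_\sigma$ with the same integrals for all monomials of degree at most $t$ and window $\sigma$. Maximality of the submatrix makes this possible. Regularity moves the remainder to smaller windows, and induction proves spanning. □

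**Lemma 2.** The set $Q$ is regular.

*Proof.* Fix $t$, $\sigma$, and a measure $w$ as in the definition.

For an active class $c$, a linear map $L:E_c\to E_c$ acts on $Q(\sigma)$ by replacing each frequency $\alpha$ with $L\alpha$ in every block of that class. This preserves Boolean values. Indeed, for each $i$ there is an $i'$ with $(L\alpha)\cdot i=\alpha\cdot i'$ for all $\alpha\in E_c$, so the new value at $i$ is the old value at $i'$. These maps define a monoid action, and a singular $L$ maps $Q(\sigma)$ into a smaller window.

Consider the following operators on signed measures on $Q(\sigma)$:

- (a) for each $j\in Y$, set $\gamma_j$ to zero;
- (b) for each $p\in P$, switch block $p$ off;
- (c) for each active $c$ with $E_c\ne0$, apply the identity element $e_c$ of the ideal spanned by singular maps of $E_c$;
- (d) for each active $c$ with $E_c=0$, no block in $P$, and $c-1,c\notin Y$, reset that class to $x^\circ$.

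Each operator produces a measure supported on smaller windows. The operators commute, since they act on separate coordinates or reset entire blocks.

Every point map above acts linearly on the vector $(1,z,\gamma)$. The operators therefore act on the moment tensor $\int(1,z,\gamma)^{\otimes t}\,dw$. By assumption, this tensor is a combination of coordinate tensors whose monomials have windows strictly below $\sigma$.

Each such coordinate tensor is fixed by at least one operator. Its monomial must omit a carry from (a), omit a block from (b), fail to span a subspace from (c), or omit a class from (d); otherwise its window would be $\sigma$. Cases (a), (b), and (d) are immediate. In case (c), a projection $L$ onto the span of its class-$c$ frequencies is singular and fixes the tensor. Since $e_cL=L$, the operator $e_c$ fixes it too.

Consequently $\prod_T(1-T)w$ is $t$-equivalent to zero, where $T$ runs over the listed operators. Expanding the product expresses $w$, modulo $t$-equivalence, as a measure on smaller windows. □

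### A.4 Imposing the team size

The maps in Lemma 2 change team sizes. We restore the size constraint one equation at a time. Let

$$\Omega_c=\{\xi\in Q:h_0(\xi)=\dots=h_{c-1}(\xi)=0\},\qquad0\le c\le r+1.$$

**Lemma 3 (Division).** Suppose class $c$ is active in $\sigma$ and $1\le t\le d$.

1. If $\deg g\le t-1$ and $h_cg=0$ on $\Omega_c(\sigma)$, then $g=0$ there.
2. If $\deg f\le t$ and $f=0$ on $\Omega_{c+1}(\sigma)$, then $f=h_cg$ on $\Omega_c(\sigma)$ for some $g$ of degree at most $t-1$.

*Proof.* Let $v_1,\dots,v_m$ be the values on the participating cells of class $c$. They are invertible affine coordinates for that class's window variables. In $\Omega_c(\sigma)$ they range over the whole Boolean cube, independently of the other variables. With $e=\dim E_c$,

$$2^eh_c=\sum_iv_i-K,\qquad K=2^e(a_c+2\gamma_c-\gamma_{c-1}).$$

We always have $d\le K\le m-d$. For $k\ge2B$, this follows from $B-2d=d$. For $k<2B$, there are no carries, $K=k$, and $m-K\ge\min\{B,n-k\}\ge d$.

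For part 1, fix the other variables. Then $g$ vanishes at every $v$ of weight at most $d-1$, so it is zero by Möbius inversion.

For part 2, let $A_j$ be the span of the squarefree monomials $v^T$ of degree $j$. For $1\le j\le d$, the map $v^T\mapsto\sum_{i\notin T}v^{T\cup\{i\}}$ from $A_{j-1}$ to $A_j$ is injective by Gottlieb's theorem. Choose a complement $G_j$ to its image, and put $G_0=A_0$. The space $G=\bigoplus_{j\le d}G_j$ has dimension $\binom md$.

On the cube,

$$\Big(\sum_iv_i-K\Big)v^T=\sum_{i\notin T}v^{T\cup\{i\}}+(|T|-K)v^T.$$

Since $K$ has degree at most one in the other variables, induction on the degree in $v$ gives

$$f=h_cg+\sum_ub_u\,u(v),\qquad \deg g\le t-1.$$

Here $u$ runs over a basis of $G$, and each $b_u$ depends only on the other variables.

For a fixed numerical $K$, the same reduction shows that $G$ spans the polynomials of degree at most $d$ on the layer $\sum_iv_i=K$. That space also has dimension $\binom md$, so the basis of $G$ is independent on the layer. Since $f$ vanishes there, every $b_u$ vanishes at every admissible value of the other variables. □

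**Lemma 4.** Every $\Omega_c$ is regular. Polynomials of degree at most $d$ on $\Omega_{r+1}$ form a space of dimension $\kappa$.

*Proof.* Lemma 2 covers $\Omega_0$. Suppose $\Omega_c$ is regular. Regularity of $\Omega_{c+1}$ for $t=0$ is immediate, because every window contains the base point. Let $t\ge1$, and take the local bases $X_\tau$ of $\Omega_c$ in degree $t-1$.

For $\xi\in X_\tau$, let $\tau^+$ be the smallest window above or equal to $\tau$ in which $c$ is active. By Lemma 3(1), the functional $h_cg\mapsto g(\xi)$ is well defined on $\Omega_c(\tau^+)$ for $\deg g\le t-1$. Represent it by a signed measure $w_\xi$ on that set.

For a measure $w$ on $\Omega_c$, expand $h_cw$ uniquely as $\sum_\xi b_\xi\delta_\xi$ modulo $(t-1)$-equivalence. Define

$$\Pi w=w-\sum_\xi b_\xi w_\xi .$$

This map is linear, respects $t$-equivalence, and fixes measures on $\Omega_{c+1}$.

We claim that if $w$ is supported on $\Omega_c(\tau)$, then $\Pi w$ is $t$-equivalent to a measure on $\Omega_{c+1}(\tau)$. If $c$ is inactive in $\tau$, then $h_c=0$ there and the claim is immediate. Otherwise, the expansion uses only windows $\tau'\le\tau$, and these satisfy $(\tau')^+\le\tau$. Thus $\Pi w$ is supported on $\Omega_c(\tau)$ and annihilates all $h_cg$ with $\deg g\le t-1$. By Lemma 3(2), it annihilates every polynomial of degree at most $t$ that vanishes on $\Omega_{c+1}(\tau)$. This proves the claim.

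Now let $w$ on $\Omega_{c+1}(\sigma)$ satisfy the hypothesis in the definition of regularity. Since $\Omega_c$ is regular, $w$ is $t$-equivalent to a sum of measures on sets $\Omega_c(\tau)$ with $\tau<\sigma$. Applying $\Pi$ proves that $\Omega_{c+1}$ is regular.

Finally, let $D_c(t)$ be the dimension of polynomials of degree at most $t$ on $\Omega_c$. Counting monomials on $Q$ gives

$$\sum_tD_0(t)u^t\equiv(1+u)^n(1-u)^{-r-1}\pmod{u^{d+1}}.$$

Lemma 3 for the largest window gives $D_{c+1}(t)=D_c(t)-D_c(t-1)$. Each of the $r+1$ equations therefore multiplies this series by $1-u$. Hence $D_{r+1}(d)=\binom nd$. □

### A.5 The upper bounds

**Proof of the upper bound in Theorem 1.** Apply Lemma 1 to $\Omega_{r+1}$ in degree $d$. By Lemma 4, it selects exactly $\kappa$ points and $\kappa$ monomials. By Equation 2, the points are distinct legal teams, and the monomials define elements of $\mathcal V$. Their evaluation matrix is nonsingular. Thus the teams form a minimum support $O$, and every $f\in\mathcal V$ has a unique expansion $f=\sum_m\theta_mm$ in the selected monomials.

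Suppose $M_\sigma\ne\emptyset$. Then $\sigma$ is the window of a monomial of degree at most $d$, so

$$|J|\le2d,\qquad |P|,\ |Y|,\ \sum_c\dim E_c\le d.$$

It follows that $|Q(\sigma)|\le C_d$. On $X_{\le\sigma}$, all selected monomials outside $M_{\le\sigma}$ vanish. The coefficients indexed by $M_{\le\sigma}$ therefore solve a nonsingular system of bounded size. Its entries lie in $2^{-d^2}\mathbb Z$ and have absolute value at most $d^d$. Cramer's rule gives

$$\theta_m=\sum_{S\in X_{\le\sigma}}b_{m,S}f(S),\qquad|b_{m,S}|\le C_d\qquad(m\in M_\sigma).$$

Writing $\mathbf e_S$ for the coordinate vectors of $\mathbb R^O$, we obtain

$$\lambda(x)=\sum_\sigma\sum_{m\in M_\sigma}\sum_{S\in X_{\le\sigma}}b_{m,S}\,m(x)\,\mathbf e_S.\tag{3}$$

In particular,

$$\|\lambda(x)\|_1\le C_d\big(1+\|z(x)\|_1+\|\gamma(x)\|_1\big)^d.$$

Each worker on which $x$ and $x^\circ$ differ contributes at most one to $\|z\|_1$. Hence $\|z\|_1\le2k$.

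By Parseval, the sum of $z_{p,\alpha}^2$ over class $c$ is $2^{-c}$ times its number of changed workers. This is at most $5B$ for $c<r$, and at most $2k/2^r<8B$ for $c=r$. Cauchy–Schwarz within each class gives

$$\|z\|_1\le\sqrt{8B}\Big(\sqrt n+\sum_{c<r}\sqrt{5B2^c}\Big)\le C_d\sqrt n.$$

Also $\|\gamma\|_1\le5Br\le C_d\sqrt k$. Equation 1 now gives the result. □

**Proof of Theorem 2.** We make the choices in Lemma 1 consistently across windows, so that Equation 3 splits into a small number of Fourier sums.

*Consistent choices.* Represent $E_c$ by its reduced row echelon basis $R_c$, and write its elements as $\beta R_c$. List the blocks in $P$ in increasing order. Call $(J,Y,|P|,(\dim E_c)_c)$ the *shape* of the window. In these coordinates, $\Omega_{r+1}(\sigma)$ and its monomials depend only on the shape. Choose $X_\sigma$ and $M_\sigma$ once for each shape.

If a subspace has reduced echelon basis $R'_c$ in these coordinates, its reduced echelon basis in $\mathbb F_2^c$ is $R'_cR_c$. The choices on subwindows therefore also depend only on the shape of $\sigma$, when expressed in its coordinates. So do the coefficients $b_{m,S}$.

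Group Equation 3 by shape, by the pivot columns of the matrices $R_c$, and by the local descriptions of $m$ and $S$. There are at most $C_d(r+1)^d$ relevant shapes and at most $(r+1)^d$ pivot choices for each. Thus $\lambda(x)$ is a sum of at most $C_d(r+1)^{2d}$ vectors, with coefficients bounded by $C_d$, of the form

$$W(x)=\sum_{P,R}\ \prod_{l=1}^{j}z_{p_l,\beta_lR_{c_l}}(x)\ \mathbf e_{S(P,R)},\qquad j\le d.\tag{4}$$

The bounded carry factors have been included in the coefficients. The tuple $R=(R_c)$ ranges over an affine space over $\mathbb F_2$.

*Bounding one group.* On $G=\prod_l\mathbb F_2^{c_l}$ define

$$F_P(i_1,\dots,i_j)=\prod_l\big(x_{p_l}(i_l)-x^\circ_{p_l}(i_l)\big).$$

The product in Equation 4 is the Fourier coefficient $\widehat F_P(\alpha)$ at $\alpha=(\beta_lR_{c_l})_l$. The map $R\mapsto\alpha$ is affine. It is injective because the frequencies of a monomial span the subspaces in its window.

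The team $S(P,R)$ determines, and is determined by, two objects: a sublist $P'$ at fixed positions of $P$, and the matrices $R'_cR_c$ for fixed $R'_c$. These matrices depend affinely on $R$. The frequencies sent to one team therefore form a coset of a fixed subspace $A\subseteq G$.

For every $F:G\to\mathbb R$, character orthogonality gives

$$\sum_{\eta\in A}\widehat F(\alpha+\eta)=\mathbb E_{i\in A^\perp}F(i)(-1)^{\alpha\cdot i}.$$

Summing squares over all cosets of $A$ and applying Parseval on $A^\perp$ yields

$$\|W(x)\|_2^2\le\sum_{P'}\mathbb E_{i\in A^\perp}\Big(\sum_{P\mapsto P'}F_P(i)\Big)^2\le\mathbb E_{i\in A^\perp}\Big(\sum_P|F_P(i)|\Big)^2 .$$

For $i\in\mathbb F_2^r$, put $\omega(i)=\sum_{p\text{ spare}}x_p(i)$. Each block in $P$ occurs in at least one factor of $F_P$. Keep one such factor for each position in $P$, and bound all other factors by one. This gives

$$\|W(x)\|_2^2\le\mathbb E_{i\in A^\perp}\prod_{l\in I}\omega(i_l)^2$$

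for a fixed set $I$ of at most $d$ indices.

Always $\omega(i)\le4Bn/k$. For uniform $x$, the variable $\omega(i)$ is hypergeometric with mean at most $4B$. Its factorial moment of order $j$ is at most $(4B)^j$, so its moments through order $2d$ are at most $C_d$. Hölder's inequality gives

$$\max_x\|W(x)\|_2^2\le C_d(n/k)^{2d},\qquad\mathbb E_x\|W(x)\|_2^2\le C_d.$$

Sum over the groups using the triangle and Minkowski inequalities, and use $r+1\le\log_2(2k)$. □

**Proof of Corollary 1.** Use the blocks for $k=\lfloor n/2\rfloor$. Apply Lemma 1 to the regular set $Q$, using only windows with $Y=\emptyset$. The selected points form a basis for degree-$d$ evaluation on the whole cube, so there are $\sum_{j\le d}\binom nj$ of them. Every class now has at most $C_d$ blocks. Thus $\|z(x)\|_1\le C_d\sqrt n$ and $\omega\le C_d$ for every Boolean $x$. The two preceding proofs apply with these bounds. □

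### A.6 The lower bound and larger budgets

Fix a team $S$. For uniform $x\in\mathcal U$, let $U=|x\cap S|$. This variable has mean $\mu=k^2/n\le k/2$.

**Lemma 5 (Symmetrization).** Let $f\in\mathcal V$ satisfy $f(S)=1$, and put $F(u)=\mathbb E[f(x)\mid U=u]$. Every progression of $d+1$ integers in $[0,k]$ with spacing $q\ge1$ contains a point $u$ with

$$|F(u)|\ge(q/k)^d/(d+1).$$

Moreover, for an absolute constant $c>0$ and all integers $0\le u\le k$,

$$\Pr(U=u)\ge\frac c{\sqrt{1+u}}\exp\Big(-\psi(u,\mu)-\frac{6(u-\mu)^2}k\Big),\tag{5}$$

where $\psi(a,b)=a\log(a/b)-a+b$.

*Proof.* A squarefree monomial with $a$ workers in $S$ and $b$ outside has conditional mean $(u)_a(k-u)_b/((k)_a(n-k)_b)$, in falling-factorial notation. Thus $F$ is a polynomial of degree at most $d$ with $F(k)=1$. Each Lagrange coefficient for extrapolating from the progression to $k$ is at most $(k/q)^d$ in absolute value. This proves the first claim.

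Let $b_m(j)$ be the binomial probability of $j$ successes in $m$ trials with success probability $k/n$. Then

$$\Pr(U=u)=b_k(u)\,b_{n-k}(k-u)/b_n(k).$$

Stirling's formula bounds this below by $c(1+u)^{-1/2}$ times

$$\exp\big(-\psi(u,\mu)-2\psi(k-u,k-\mu)-\psi(n-2k+u,n-2k+\mu)\big).$$

Use $\psi(a,b)\le(a-b)^2/b$, together with $k-\mu\ge k/2$ and $n-2k+\mu\ge k/2$. □

**Proof of the lower bound in Theorem 1.** For $k\le C_d$, use $\chi\ge2$. Otherwise, consider any minimum support. Each interpolation weight $\lambda_S$ belongs to $\mathcal V$ and equals one at $S$. Also,

$$\Lambda(O)\ge\sum_{S\in O}\mathbb E_x|\lambda_S(x)|.$$

If $\mu\le1$, Equation 5 gives $\Pr(U=u)\ge c_d\mu^d$ for $0\le u\le d$. Lemma 5 with spacing one yields

$$\mathbb E|\lambda_S|\ge c_d\mu^dk^{-d}=c_d(k/n)^d.$$

If $\mu>1$, put $q=\lceil\sqrt\mu\rceil$. Use the $q$ disjoint progressions with spacing $q$ that start at $\lfloor\mu\rfloor,\dots,\lfloor\mu\rfloor+q-1$. They lie in $[0,k]$ because $k>C_d$. All their points are within $C_d\sqrt\mu$ of $\mu$, so each has probability at least $c_d/q$ by Equation 5. Therefore

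$$\mathbb E|\lambda_S|\ge c_d(q/k)^d\ge c_dn^{-d/2}.$$

Multiply these bounds by $\kappa\ge(n/d)^d$ and apply Equation 1. □

**Proof of Theorem 3.** Write $\zeta=\zeta_N$.

*Lower bound.* The case $N=2$ forces $n=2$ and is immediate. Let $N\ge3$ and $|O|\le N$. For a uniformly random team $T$ and any $S\in O$,

$$\Pr\big(\big||S\cap T|-\mu\big|\ge4\zeta\big)\le2e^{-H(4\zeta)/2}\le2N^{-2}.$$

Some $T$ avoids all these events. The table

$$f(x)=\Big(\frac{|x\cap T|-\mu}{4\zeta}\Big)^d$$

is bounded by one on $O$, while $f(T)\ge(k/(8\zeta))^d$. Equation 1 proves the lower bound.

*Upper bound.* If $\min\{\zeta,k\}<26(d+1)$, the bound $\chi^\star(\kappa)\le C_dk^d$ suffices. Otherwise put

$$q=\Big\lfloor\frac{\min\{\zeta,k\}}{26(d+1)}\Big\rfloor,\qquad \eta=\frac{(q/k)^d}{2(d+1)}.$$

Take $f\in\mathcal V$ with $\max|f|=f(S)=1$. By Lemma 5, some $u=\lceil\mu\rceil+jq$ with $0\le j\le d$ has $|F(u)|\ge2\eta$. Since $|f|\le1$,

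$$\Pr(|f(x)|>\eta\mid U=u)\ge\eta.$$

The difference $\delta=u-\mu$ lies in $[0,\min\{\zeta,k\}/26]$. We have $\psi(u,\mu)\le H(\delta)$ and $\delta^2/k\le2H(\delta)$. The negative exponent in Equation 5 therefore has magnitude at most

$$13H(\delta)\le H(\zeta)/2=\tfrac12\log N.$$

Consequently, one of $\{f>\eta\}$ and $\{-f>\eta\}$ has uniform measure at least $\varepsilon=c_dn^{-d-1/2}N^{-1/2}$.

These sets belong to the family of positivity sets of $\mathcal V$, which has VC dimension at most $\kappa$. There is therefore a support $O$ meeting every such set of measure at least $\varepsilon$, with

$$|O|\le C_dn^{2d+1/2}N^{1/2}\log N\le N$$

whenever $N\ge C_dn^{6d}$. By scaling, $\max_O|f|\ge\eta\max_{\mathcal U}|f|$ for every $f\in\mathcal V$. Hence $O$ is identifying, and

$$\chi(O)\le2/\eta\le C_d(1+k/\zeta)^d.\qquad\square$$
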